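# Population Dynamics Control against Time-Invariant Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Sun and Zhang (2025) control partially observed population dynamics with $\tilde O(\sqrt T)$ regret against mixing linear dynamic controllers (LDCs). Their LDCs differ from ordinary time-invariant ones in two ways: the internal state lies in a simplex, and it is diluted in every round at the same rate as the population. We ask how far these restrictions can be lifted, while still requiring that the controller mixes and always outputs a valid control.

Lifting both makes the problem superpolynomially harder on every fixed plant whose controls can influence its observations. A linear parameterization that approximates all $\tau$-mixing time-invariant LDCs to accuracy $1/\tau$ over $\tau^2$ rounds needs $\tau^{\Omega(\log\tau/\log\log\tau)}$ parameters, whatever oblivious signals it uses. On such a plant with rational entries, no polynomial-time algorithm has regret $\mathrm{poly}(\tau)T^{1-\Omega(1)}$, unless learning parity with noise in dimension $m$ can be solved in time $2^{O(\sqrt{m\log m})}$.

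The barrier is only quasi-polynomial. For every plant and all convex Lipschitz costs, we obtain $\tilde O(\sqrt T)$ regret, with polynomial dependence on the other parameters, in time quasi-polynomial in $\tau T$. If only one restriction is lifted, polynomial time suffices.

## 1 Introduction

Online non-stochastic control seeks efficient algorithms that compete with a class of policies under adversarial disturbances and costs. Under partial observations, the standard benchmark is the class of time-invariant LDCs,
$$s_{t+1}=A_\pi s_t+B_\pi y_t,\qquad u_t=C_\pi s_t+D_\pi y_t .$$
For classical linear systems, Simchowitz et al. (2020) compete with stabilizing LDCs through a convex parameterization of polynomial size.

Lu et al. (2025) carry this approach over to population dynamics, but they change the benchmark. Their *simplex-LDC* keeps $s_t$ in a simplex. Moreover, whenever Nature replaces a fraction $\gamma_t$ of the population, it replaces the same fraction of $s_t$ by a fixed prior. We call this second property *synchronization*. A controller that responds to an average of a few earlier measurements does not have this form. This paper shows that such controllers cannot be added to the benchmark at polynomial cost, and that they can be added at quasi-polynomial cost.

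**Problem setting.** Let $\Delta^d$ be the probability simplex. A *plant* consists of column-stochastic matrices $A,B\in\mathbb R^{d_x\times d_x}$ and $C\in\mathbb R^{d_y\times d_x}$, and a number $\alpha\in[0,1]$. It evolves by
$$x_{t+1}=(1-\gamma_t)\big[(1-\alpha)Ax_t+\alpha Bu_t\big]+\gamma_tw_t,\qquad y_t=Cx_t .$$
Nature fixes in advance $x_1,w_t\in\Delta^{d_x}$, $\gamma_t\in[0,1]$, and convex costs $c_t(y,u)$ that are $L$-Lipschitz in $\ell_1$. The learner knows the plant. In round $t$ it sees $y_t$ and $\gamma_t$, plays $u_t\in\Delta^{d_x}$, and then learns $c_t$. Its regret against a class $\Pi$ is
$$\sum_{t=1}^Tc_t(y_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tc_t(y^\pi_t,u^\pi_t).$$

**Technical challenges.** A synchronized controller and the plant forget together, so a disturbance is attenuated by one product of consecutive factors $1-\gamma_s$. A time-invariant controller can store a signal while the population is replaced, and return it later. The attenuation then depends on the *set* of rounds that the signal spends in the plant. This creates two difficulties.

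- **Hardness on a fixed plant.** The dynamics vary only through one observed scalar, and the simplex constraint prevents the controller from amplifying signals. A lower bound must work with these limited means, and must cover improper learners.
- **Exponentially many routes.** The weights of these sets of rounds depend on the unknown distribution of the controller's delays. A direct grid over that distribution has exponential size.

**Results and techniques.** The table gives the running time needed for regret $\mathrm{poly}(\tau,d_x,d_y)\cdot\tilde O(L\sqrt T)$ against $\tau$-mixing LDCs. LPN stands for learning parity with noise.

| Internal state lies in | Synchronized | Time-invariant |
|---|---|---|
| a probability simplex | polynomial (the setting of Lu et al.) | polynomial |
| any compact convex set | polynomial | quasi-polynomial; not polynomial unless LPN has a $2^{O(\sqrt{m\log m})}$-time algorithm |

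1. **Lower bounds (Theorems 6 and 7).** On any plant with a feedback loop, a controller with $k$ delays of length $O(\tau)$ correlates with a parity of about $k\log\tau$ bits encoded in the disturbances. This gives an unconditional bound for linear parameterizations and a conditional bound for all algorithms.
2. **An algorithm (Theorem 9).** We attach a kernel to each delay distribution, and show that distributions with polylogarithmically many atoms control all the others. The regret is $\tilde O(L\tau^{7/2}\sqrt{d_xd_yT})$ in all four cells. Lu et al. state $\tilde O(L\tau^4d_x^8\sqrt T)$ for their class, with separable costs.

**Related works.** Golowich et al. (2024) introduced the fully observed model, and proved linear regret against policies that need not mix. All our comparators mix.

The closest lower bounds are those of Minasyan et al. (2021) for general time-varying systems. They separate feedback policies from the disturbance-action and disturbance-response classes, and show that offline planning over feedback policies is NP-hard. They note that this does not exclude improper learning. Our bounds, for dynamic feedback, cover all linear parameterizations and improper learners. Xu (2026) competes with general policy classes on unconstrained systems by simulating their members, which need not be efficient.

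Our features adapt the idea of Anava et al. (2015), who use a kernel over missingness patterns for autoregressive prediction. The lower bounds use the familiar routes from correlation with parities to hardness of learning (Kalai et al., 2008), and from Fourier analysis to approximate rank (Klivans and Sherstov, 2010).

Lemma 11 sparsifies a directed circulant graph. Sparsifiers for undirected Cayley graphs are known (Khanna et al., 2024; Hsieh et al., 2025; Basu et al., 2025, 2026). We use the directed notion of approximation of Cohen et al. (2017). Our proof combines the cycle halving of Chu et al. (2018) with a count of important generators like that of Hsieh et al.

**Organization.** Section 2 defines the comparator classes. Section 3 gives the lower bounds and Section 4 the algorithm. Complete proofs are in the appendices.

## 2 Linear Dynamic Controllers for Populations

**Motivation.** To study the two restrictions separately, we need a definition in which either can be switched off.

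**Definitions.**

**Definition 1 (Admissible LDC).** An admissible LDC $\pi$ consists of a compact convex set $\mathcal S$ of any finite dimension, a point $s_1\in\mathcal S$, and matrices satisfying
$$A_\pi s+B_\pi y\in\mathcal S,\qquad C_\pi s+D_\pi y\in\Delta^{d_x}\qquad\text{for all }s\in\mathcal S,\ y\in\Delta^{d_y}.$$
It plays $u_t=C_\pi s_t+D_\pi y_t$, and runs in one of two modes:

- *time-invariant:* $s_{t+1}=A_\pi s_t+B_\pi y_t$;
- *synchronized:* $s_{t+1}=(1-\gamma_t)(A_\pi s_t+B_\pi y_t)+\gamma_ts_1$.

When $\gamma_t=0$, both modes update $(x_t,s_t)\in\mathcal X:=\Delta^{d_x}\times\mathcal S$ by the matrix
$$A_{\rm cl}=\begin{bmatrix}(1-\alpha)A+\alpha BD_\pi C&\alpha BC_\pi\\ B_\pi C&A_\pi\end{bmatrix}.$$

**Definition 2 (Mixing).** For an integer $\tau\ge1$, an admissible LDC is $\tau$-mixing if
$$A_{\rm cl}^\tau(\mathcal X-\mathcal X)\subseteq\tfrac12(\mathcal X-\mathcal X).$$
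We write $\Pi^{\rm ti}_\tau$ and $\Pi^{\rm sync}_\tau$ for the $\tau$-mixing LDCs in the two modes. The class $\Pi_\tau^{\rm ti,\triangle}\subseteq\Pi^{\rm ti}_\tau$ consists of those for which $\mathcal S$ is a probability simplex.

These classes grow with $\tau$, because $A_{\rm cl}\mathcal X\subseteq\mathcal X$. The set $\Delta^d-\Delta^d$ consists of the zero-sum vectors of $\ell_1$ norm at most $2$. Hence the $\tau$-mixing simplex-LDCs of Lu et al. belong to $\Pi_\tau^{\rm sync}$, once their factors $1-\alpha$ and $\alpha$ are absorbed into $A_\pi$ and $B_\pi$.

### 2.1 Key Properties

Admissibility forces a controller to be an average of delayed stochastic maps.

**Lemma 3 (Delay representation).** For every admissible LDC there are numbers $p_i\ge0$, stochastic matrices $K_i$ and vectors $b_n\ge0$, with $\|b_n\|_1+\sum_{i=0}^np_i=1$, such that in time-invariant mode
$$u_{n+1}=b_n+\sum_{i=0}^np_iK_iy_{n+1-i}\qquad(n\ge0).$$
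If $\mathcal S$ is a probability simplex, we may take $p_0=\beta$ and $p_i=(1-\beta)\theta(1-\theta)^{i-1}$ for $i\ge1$, for some $\beta,\theta\in[0,1]$.

Mixing is defined without disturbances, but it persists under all of them.

**Lemma 4 (Forgetting).** Let $\pi$ be $\tau$-mixing.

1. In either mode, two runs from arbitrary points of $\mathcal X$, under the same disturbances, play controls within $\ell_1$ distance $2(3/4)^j$ after $j\tau$ steps.
2. Every zero-sum vector $v$ satisfies $\|((1-\alpha)A)^iv\|_1\le(3/4)^{\lfloor i/\tau\rfloor}\|v\|_1$.

### 2.2 Application to Control

Put $G_i=\alpha C((1-\alpha)A)^{i-1}B$ and $\bar\lambda_{t,i}=\prod_{j=1}^i(1-\gamma_{t-j})$. Unrolling the dynamics gives
$$y_t=z_t+\sum_{i=1}^{t-1}\bar\lambda_{t,i}G_iu_{t-i}.\tag{1}$$
Here $z_t=Cx_t^{\rm nat}$, where $x_1^{\rm nat}=x_1$ and $x^{\rm nat}_{t+1}=(1-\gamma_t)(1-\alpha)Ax_t^{\rm nat}+\gamma_tw_t$. This is the "nature's $y$" of Simchowitz et al. It does not depend on the controls, it is nonnegative with $\|z_t\|_1\le1$, and the learner can compute it from (1).

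We call a plant *responsive* if some $G_i$ has two different columns. By (1), this says exactly that controls can influence observations.

## 3 Lower Bounds for Time-Invariant Controllers

The method of Lu et al. approximates every comparator by a raw control that is linear in the learned parameters. We first rule out this step for all choices of oblivious signals.

**Definition 5 (Linear parameterization).** A linear parameterization of size $D$ consists of vectors $\phi_t^1,\dots,\phi^D_t\in\mathbb R^{d_x}$ for $t\le T$, each an arbitrary function of $x_1$ and the disturbances $(\gamma_s,w_s)_s$. It *$\varepsilon$-approximates* $\Pi$ if for each $\pi\in\Pi$ there is $M\in\mathbb R^D$ such that
$$\Big\|\sum_iM_i\phi^i_t-u_t^\pi\Big\|_1\le\varepsilon$$
for all $t\le T$, all $x_1$ and all disturbances.

**Theorem 6 (No small parameterization).** For every responsive plant there is $c>0$ with the following property. Let $k\ge1$, $\tau\ge1/c$ and $T\ge k\tau$ be integers. Every linear parameterization that $(c/k)^k$-approximates $\Pi^{\rm ti}_\tau$ has size
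$$D\ge(c\tau/k^2)^k.$$
In particular, for $T\ge\tau^2$, accuracy $1/\tau$ requires $D\ge\tau^{\Omega(\log\tau/\log\log\tau)}$.

For comparison, Lu et al. use $\tilde O(\tau d_x^2)$ parameters for accuracy $T^{-2}$. Responsiveness is necessary in Theorem 6. Without it the observations are themselves oblivious, and Lemmas 3 and 4 approximate each comparator by an affine function of the last $O(\tau\log(1/\varepsilon))$ of them.

The second bound applies to every algorithm. Write $\chi_\sigma(\zeta)=(-1)^{\langle\sigma,\zeta\rangle}$ for $\sigma,\zeta\in\mathbb F_2^m$. In LPN, an oracle supplies independent pairs $(\zeta,b)$ with $\zeta$ uniform. The task is to decide whether $b$ is an independent uniform sign, or is $\chi_\sigma(\zeta)$ flipped with probability $1/4$, for a fixed unknown $\sigma$. The algorithm of Blum et al. (2003) takes time $2^{O(m/\log m)}$.

**Theorem 7 (Computational hardness).** Fix a responsive plant with rational entries, a constant $\kappa\ge1$ and a nondecreasing function $\mathsf t$. Suppose that a randomized algorithm, given $\tau$ and $T$, runs in time $\mathsf t(\tau T)$ and has expected regret at most $\tau^\kappa T^{1-1/\kappa}$ against $\Pi_\tau^{\rm ti}$, for all affine $1$-Lipschitz costs. Then LPN can be solved in time $\mathrm{poly}(N,\mathsf t(N))$, where $N=2^{O(\sqrt{m\log m})}$.

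A polynomial-time controller would therefore solve LPN in time $2^{O(\sqrt{m\log m})}$. A controller running in time $\exp(\log^{2-\delta}(\tau T))$, with $0<\delta<1$, would solve it in time $2^{m^{1-\delta/2+o(1)}}$.

### 3.1 Our Construction

Let $h$ be the least index for which $G_h$ has two different columns. After relabeling controls and observations,
$$g:=\tfrac12e_1^\top G_h(e_1-e_2)>0.$$
Write $u(\nu)=\frac{1+\nu}2e_1+\frac{1-\nu}2e_2$ and $\nu(u)=(e_1-e_2)^\top u$. Let $x^{(0)}$ and $x^{(1)}$ be the states reached from $e_1$ in $h$ undisturbed steps under the constant controls $u(0)$ and $u(1)$. Put $v_t=e_1^\top(y_t-Cx^{(0)})\in[-1,1]$.

**Blocks.** A block consists of $h+1$ rounds and starts in state $e_1$. The transition out of its last round has $\gamma=1$ and $w=e_1$. Its *input* is $\nu(u_t)$ in its first round, and its *output* is $v_t$ in its last round.

- In an *open block*, the other $h$ transitions have $\gamma=0$.
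- A *0-block* or *1-block* is the same, except that the transition into the last round has $\gamma=1$, with $w=x^{(0)}$ or $w=x^{(1)}$ respectively.

**Episodes.** Fix $k,\ell\ge1$ and $n=2^\ell$, and identify $\mathbb F_2^\ell$ with $\{0,\dots,n-1\}$. The episode of $\zeta=(\zeta_1,\dots,\zeta_k)\in(\mathbb F_2^\ell)^k$ has $(k+2)n$ blocks. They are numbered backwards in time, so the last is block $0$.

For $1\le j\le k$ and $0\le i<n$, block $jn+i$ carries the bit
$$\beta_{j,i}=\tfrac12\big(1+\chi_i(\zeta_j)\big).$$
If this bit is $1$, the block is open when $j<k$ and is a 1-block when $j=k$. All other blocks are 0-blocks. The first round of block $0$ is the *test round*.

**Controllers.** For $\sigma=(\sigma_1,\dots,\sigma_k)\in(\mathbb F_2^\ell)^k$, put $\sigma_0=0$ and define the integers $a_j=n+\sigma_j-\sigma_{j-1}\in[1,2n)$. The controller $\pi_\sigma$ plays
$$u_t=u\Big(\frac1{2k}\sum_{j=1}^kv_{t+h-a_j(h+1)}\Big).\tag{2}$$
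Its internal state stores the previous $H=2n(h+1)$ observations, so $\mathcal S=(\Delta^{d_y})^H$. Each stored observation is initially $e_1$.

**Lemma 8 (Correlation with parities).** There is $c_0\in(0,1]$, depending only on the responsive plant, such that:

1. episodes have length $T_0\le kn/c_0$, and $\pi_\sigma\in\Pi^{\rm ti}_\tau$ for all $\tau\ge n/c_0$;
2. if episodes are played consecutively from $x_1=e_1$, then in the test round of episode $\zeta$ we have $\nu(u_t^{\pi_\sigma})=f_\sigma(\zeta)$, for a fixed function with $|f_\sigma|\le1/2$;
3. for uniform $\zeta$, $\ \mathbb E[f_\sigma(\zeta)\chi_\sigma(\zeta)]\ge\mu:=(c_0/k)^k$.

### 3.2 Proof Overview

Nature chooses which blocks transmit a signal, and the controller chooses the jumps between blocks. One route visits the blocks $jn+\sigma_j$. It is available only if $\chi_{\sigma_j}(\zeta_j)=1$ for all $j$, which implies $\chi_\sigma(\zeta)=1$. Other routes cannot cancel its contribution, because all Fourier coefficients involved are nonnegative.

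We thus obtain $n^k$ orthogonal functions, each correlated with a comparator of mixing time $O(n)$. For $k\approx\log n/\log\log n$, their number is superpolynomial and the correlation is inverse polynomial. Parseval's identity gives Theorem 6. Placing LPN labels in the costs of the test rounds gives Theorem 7.

## 4 Competing in Quasi-Polynomial Time

### 4.1 Motivation: The Need for Path Features

Theorem 6 suggests using one feature per route, and handling these features implicitly. Let $T\ge2$ and $W=\tau\lceil8\ln T\rceil$, so that $(3/4)^{W/\tau}\le T^{-2}$.

A *law* is a probability vector $q$ on $\{1,\dots,W\}$. A *path* is a subset $\omega=\{j_0<\dots<j_r\}$ of $\{0,\dots,W-1\}$. Its weight is $q(\omega)=\prod_{i=1}^rq_{j_i-j_{i-1}}$, and the empty path has weight $1$.

For $\xi\in[0,1]^W$, write $\xi^\omega=\prod_{j\in\omega}\xi_j$ and $\Xi=\mathrm{diag}(\xi)$. Let $P_q$ be the strictly lower triangular $W\times W$ matrix with entries $q_{j-j'}$. Define
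$$\Gamma_q(\xi)=\sum_\omega q(\omega)\xi^\omega=1+\mathbf 1^\top(I-\Xi P_q)^{-1}\Xi\mathbf 1.\tag{3}$$
The total weight of the paths from $j$ to $j'$ is the probability that a walk from $j$ with step law $q$ visits $j'$. Hence $(I-\Xi P_q)^{-1}\Xi$ has entries in $[0,1]$, and $\Gamma_q\le1+W(W+1)/2\le W^2$.

For $t>W$, put
$$\xi(t)=(1-\gamma_{t-j-1})_{0\le j<W},\qquad Z_t=(1,z_t,\dots,z_{t-W}),\qquad\psi_q(t)=\big(\sqrt{q(\omega)}\,\xi(t)^\omega Z_t\big)_\omega .$$
With $\circ$ denoting the entrywise product,
$$\langle\psi_q(t),\psi_q(t')\rangle=\langle Z_t,Z_{t'}\rangle\,\Gamma_q(\xi(t)\circ\xi(t')),\qquad\|\psi_q(t)\|_2^2\le2W^3.\tag{4}$$
By (3), these inner products can be computed in polynomial time.

### 4.2 Our Algorithm and Result

Let $(\nabla_t^y,\nabla_t^u)$ be a subgradient of $c_t$ at $(y_t,u_t)$ with entries in $[-L,L]$. Running times count real arithmetic operations, including square roots and exponentials, and queries for such subgradients.

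**Algorithm 1.** The input is a finite set $\mathcal Q$ of laws. Set $\rho=16\sqrt{W^3d_y}$.

Play $e_1$ in rounds $t\le W$. Split the later rounds by their residue modulo $W+1$. Each residue class keeps its own matrices $(M_q)_{q\in\mathcal Q}$, initially zero, and its own distribution $\varpi$ on $\mathcal Q$, initially uniform. In round $t$, the class of $t$ does the following.

1. Compute $\tilde u_t=\sum_q\varpi(q)M_q\psi_q(t)$, and play its Euclidean projection $u_t$ onto $\Delta^{d_x}$.
2. After round $\min(t+W,T)$, form
$$g_t=\nabla_t^u+\sum_{i=1}^{\min(W,T-t)}\bar\lambda_{t+i,i}G_i^\top\nabla^y_{t+i},\qquad\tilde g_t=g_t+2L\sqrt{d_x}\,\frac{\tilde u_t-u_t}{\|\tilde u_t-u_t\|_2},$$
with the convention $0/0=0$.
3. Update $\varpi$ by exponential weights with losses $\langle\tilde g_t,M_q\psi_q(t)\rangle$. Update each $M_q$ by a gradient step on the same loss, projected onto $\{\|M\|_F\le\rho\}$.

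The step sizes are given in Appendix C.4. Interleaving to handle delay is due to Weinberger and Ordentlich (2002). The correction in $\tilde g_t$ is the constraint reduction of Cutkosky and Orabona (2018).

**Theorem 9 (Regret).** For every plant, every $\tau\ge1$ and $T\ge2$, and all convex $L$-Lipschitz costs, Algorithm 1 with a suitable $\mathcal Q$ has regret
$$\tilde O\big(L\tau^{7/2}\sqrt{d_xd_yT}\big)$$

1. against $\Pi_\tau^{\rm sync}\cup\Pi_\tau^{\rm ti,\triangle}$, in time $\mathrm{poly}(d_x,d_y,\tau,T)$;
2. against $\Pi_\tau^{\rm ti}$, in time $\mathrm{poly}(d_x,d_y)\exp(O(\log^{15}(\tau T)))$.

Here $\tilde O$ hides universal constants and powers of $\log(\tau T)$. The bounds do not depend on the internal dimension of the comparator.

### 4.3 New Technical Ingredients

Each comparator is nearly linear in the features of one law.

**Lemma 10 (Approximation).** For every $\tau$-mixing LDC $\pi$, in either mode, there are a law $q$ and a matrix $M$ with $\|M\|_F\le\rho/2$ such that $\|u_t^\pi-M\psi_q(t)\|_1\le2T^{-2}$ for all $t>W$.

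In synchronized mode, $q$ is the point mass at $1$. In time-invariant mode,
$$q_a=(1-\alpha)\mathbb 1[a=1]+\alpha p_{a-1}\quad(a<W),\qquad q_W=1-\sum_{a<W}q_a.\tag{5}$$

It remains to replace the unknown law by a short list. Let $\mathcal Z=\{e^{-1/W}e^{\mathrm i\pi j/W}:0\le j<2W\}$. For $z\in\mathcal Z$ define
$$\hat q(z)=\sum_aq_az^a,\qquad\mathcal E_q(z)=1-\mathrm{Re}\,\hat q(z)\ge1-e^{-1/W}\ge\frac1{2W}.$$
We say that $q'$ is *close to* $q$ if $|\hat q'-\hat q|\le\frac12\mathcal E_q$ on $\mathcal Z$. The laws close to $q$ form a convex set.

**Lemma 11 (Unbiased sparsification).** Every law $q$ is a convex combination of laws that are close to $q$, have $O(\log^{10}W)$ atoms, and have masses that are multiples of $2^{-J}$, where $J=\lceil\log_2(8W^2)\rceil$.

Closeness is only a constant-factor guarantee. We use unbiasedness to turn it into the following property, which is all that the regret analysis needs. Say that $\mathcal Q$ *norms* $q$ if every function $\Psi(q')=\sum_i\mu_i\Gamma_{q'}(\xi^{(i)})$, with finitely many $\mu_i\in\mathbb R$ and $\xi^{(i)}\in[0,1]^W$, satisfies
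$$|\Psi(q)|\le2\max_{q'\in\mathcal Q}|\Psi(q')|+\frac1T\sum_i|\mu_i|.\tag{6}$$

**Lemma 12 (A small norming set).** There is a set $\mathcal Q$ that norms every law and can be listed in time $\exp(O(\log^{15}(WT)))$.

## 5 Conclusion

Either restriction in the simplex-LDC class can be dropped while keeping polynomial time and $\tilde O(\sqrt T)$ regret. If both are dropped, no responsive plant admits an accurate linear parameterization of polynomial size, and a polynomial-time algorithm would solve LPN in time $2^{O(\sqrt{m\log m})}$. Quasi-polynomial time still suffices.

The exponents of the logarithm in Theorems 7 and 9, namely $2-o(1)$ and $15$, do not match. We also do not claim that the powers of $\tau$, $d_x$ and $d_y$ in the regret are optimal.

## A Omitted Proofs from Section 2

### A.1 Proof of Lemma 3

Consider an affine map $r+\sum_iN_iy^{(i)}$ from a product of simplices into a simplex. Subtract from each row of $N_i$ its minimum, and add the vector of these minima to $r$. This does not change the map on its domain. Call the results $\tilde N_i\ge0$ and $b$.

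Minimizing each output coordinate shows that $b\ge0$. The output always sums to one, so all columns of $\tilde N_i$ have the same sum $p_i$. Hence $\tilde N_i=p_iK_i$ with $K_i$ stochastic, and $\|b\|_1+\sum_ip_i=1$.

Apply this with $N_0=D_\pi$, $N_i=C_\pi A_\pi^{i-1}B_\pi$ and $r=C_\pi A_\pi^ns_1$. The matrix $p_iK_i$ depends only on $N_i$, and so not on $n$. This proves the first claim.

If $\mathcal S$ is a probability simplex, apply the same observation to the two maps in Definition 1, and absorb each constant $b$ as $b\mathbf 1^\top y$. The maps become $(1-\theta)A's+\theta B'y$ and $(1-\beta)C's+\beta D'y$, with all four matrices stochastic. Unrolling gives the second claim. ∎

### A.2 Proof of Lemma 4

*Part 1.* Fix $\tau$ consecutive values of $\gamma$. In time-invariant mode, the closed-loop state after these steps is $\Phi X+\sum_j\Phi_jw_j$, where $X\in\mathcal X$ is the initial state.

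Let $f$ be a linear functional, and let $o$ be its oscillation (maximum minus minimum) on $\mathcal X$. Let $a$ be the oscillation of $f\circ\Phi$ on $\mathcal X$, and let $b$ be the sum of the oscillations of the $f\circ\Phi_j$ on $\Delta^{d_x}$. The final state lies in $\mathcal X$ for all choices of $X$ and the $w_j$, so
$$a+b\le o.$$
The undisturbed trajectory from $X$ is reproduced by taking each $w_j$ to be its next plant state. Comparing two undisturbed trajectories, and using mixing, gives
$$a\le o/2+b.$$
Hence $a\le3o/4$. This compares the support functions of two compact convex sets, so $\Phi(\mathcal X-\mathcal X)\subseteq\frac34(\mathcal X-\mathcal X)$.

In synchronized mode, differences of states evolve by $(1-\gamma_t)A_{\rm cl}$, so the same inclusion is immediate. Now iterate, and use that the control is a linear map from $\mathcal X$ to $\Delta^{d_x}$.

*Part 2.* Put $\lambda=(1-\alpha)^\tau$. After $\tau$ undisturbed steps from plant state $x$, the plant state is $\lambda A^\tau x$ plus a nonnegative vector of mass $1-\lambda$. By mixing,
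$$\|\lambda A^\tau(x-x')\|_1\le1+2(1-\lambda).$$
This norm is also at most $2\lambda$, so it is at most $3/2$. Every zero-sum $v$ equals $\frac12\|v\|_1(x-x')$ for some $x,x'\in\Delta^{d_x}$. Thus $\|\lambda A^\tau v\|_1\le\frac34\|v\|_1$, and iterating proves the claim. ∎

## B Proofs of Theorems 6 and 7

### B.1 Proof of Lemma 8

The argument of $u(\cdot)$ in (2) always lies in $[-\frac12,\frac12]$. Constant terms can be written as multiples of $\mathbf 1^\top y_t$. So $\pi_\sigma$ is an admissible LDC.

Any two of its controls are within $\ell_1$ distance $1/2$. After $t$ undisturbed steps, two runs therefore have plant states within distance $2(1-\alpha)^t+\frac12$. A responsive plant has $\alpha>0$, and this distance is at most $1$ for $t\ge2/\alpha$. After $H$ further steps, all stored observations are also within distance $1$. Thus $\pi_\sigma$ is $(H+\lceil2/\alpha\rceil)$-mixing. Since $T_0=(k+2)n(h+1)$, part 1 holds for small enough $c_0$.

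By (1) and the minimality of $h$, only the first control of an open block affects its output. Under $\pi_\sigma$, that output is $g$ times the input. A 0-block outputs $0$ and a 1-block outputs $g$.

Let $V_r$ be the output of block $r$. By (2), the input of block $r$ is $\frac1{2k}\sum_lV_{r+a_l}$. Consequently,
$$V_{kn+i}=g\beta_{k,i},\qquad V_{jn+i}=\frac{g\beta_{j,i}}{2k}\sum_{l=1}^kV_{jn+i+a_l}\quad(1\le j<k),\qquad f_\sigma=\frac1{2k}\sum_{l=1}^kV_{a_l},$$
and all other outputs in the episode vanish. Every index here is below $(k+2)n$, so earlier episodes play no role. This proves part 2.

These equations express $f_\sigma$ as a polynomial in the bits $\beta_{j,i}$ with nonnegative coefficients. Since $a_1+\dots+a_j=jn+\sigma_j$, the monomial $\prod_j\beta_{j,\sigma_j}$ has coefficient at least $(g/2k)^k$. Its Fourier coefficient at $\chi_\sigma$ is at least $2^{-k}$.

Every other monomial has nonnegative Fourier coefficients, because each bit does. So $\mathbb E[f_\sigma\chi_\sigma]\ge(g/4k)^k$, and part 3 holds when $c_0\le g/4$. ∎

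### B.2 Proof of Theorem 6

Take $c=c_0^3/8$, and let $n\ge2$ be the largest power of two not exceeding $c_0\tau$. Then $\pi_\sigma\in\Pi_\tau^{\rm ti}$, one episode fits in $T$ rounds, and $(c/k)^k\le\mu/2$.

Play the episode of $\zeta$ from $x_1=e_1$, followed by fixed disturbances. At its test round $t$, the functions $\zeta\mapsto\nu(\phi_t^i)$ span a subspace $\mathcal V$ of $L^2(\mathbb F_2^{k\ell})$ of dimension at most $D$.

For each $\sigma$, some $\tilde f\in\mathcal V$ satisfies $\|\tilde f-f_\sigma\|_\infty\le\mu/2$. Then $\|\tilde f\|_{L^2}\le1$ and $\langle\tilde f,\chi_\sigma\rangle\ge\mu/2$. Therefore
$$D\ge\dim\mathcal V=\sum_\sigma\|\mathrm{Proj}_{\mathcal V}\chi_\sigma\|_{L^2}^2\ge\frac{n^k\mu^2}4\ge\Big(\frac{c\tau}{k^2}\Big)^k.$$
For the last claim, take $k=\lfloor\log\tau/(2\log\log\tau)\rfloor$ with $\tau$ large. ∎

### B.3 Proof of Theorem 7

Take $k=\lceil\sqrt{m/\log m}\rceil$ and $\ell=\lceil m/k\rceil$. Pad the LPN vectors with random bits to length $k\ell$, which pads the secret with zeros. Set
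$$\tau=\lceil n/c_0\rceil,\qquad Q=\lceil(4T_0\tau^\kappa/\mu)^\kappa\rceil,\qquad T=QT_0.$$
Then $\tau T=2^{O(\ell+k\log k)}=2^{O(\sqrt{m\log m})}$, and the assumed regret is at most $Q\mu/4$.

Draw $Q$ samples $(\zeta^{(i)},b_i)$, and simulate the algorithm on their episodes from $x_1=e_1$. In the $i$-th test round $t_i$, use the cost $1-b_i\nu(u)$. In all other rounds use cost zero. Record
$$Y=\frac1Q\sum_ib_i\,\nu(u_{t_i})\in[-1,1].$$

If the labels are uniform, then $\mathbb EY=0$, because $b_i$ is revealed only after $u_{t_i}$ is played.

If the labels are noisy parities with secret $\sigma$, the regret is at least $\sum_ib_if_\sigma(\zeta^{(i)})-QY$. By Lemma 8, each term of the sum has mean at least $\mu/2$. Hence $\mathbb EY\ge\mu/4$.

By Hoeffding's inequality, $O(\mu^{-2})$ independent repetitions distinguish the two cases. ∎

**Remark (Small disturbance strength).** On the plant with $\alpha=1$ and $B=C=I_2$, both theorems hold under any fixed rational cap $\gamma_t\le\bar\gamma\in(0,1]$, with constants depending on $\bar\gamma$. To see this, replace each $\gamma=1$ by $\bar\gamma$. On this plant
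$$v_{t+1}=(1-\gamma_t)\nu(u_t)/2+\gamma_t(e_1^\top w_t-1/2),$$
and every $w_t$ used has $e_1^\top w_t\ge1/2$. Given the earlier episodes, the test value is still a polynomial in the current bits with nonnegative coefficients. The distinguished monomial has coefficient at least $(\bar\gamma/4k)^k$. Appendix B.2 uses only the first episode and Appendix B.3 only the expected correlation, so both apply.

## C Proof of Theorem 9

### C.1 Approximation of LDCs: Proof of Lemma 10

Fix $t>W$, and write $\xi=\xi(t)$. Restart $\pi$ at time $t-W$, with internal state $s_1$ and plant state
$$x^{\rm nat}_{t-W}+(1-\mathbf 1^\top z_{t-W})e_1\in\Delta^{d_x}.$$
In this run, let $U_j$ be the control at time $t-j$, and let $X_j$ be the plant state at time $t-j$ minus $x^{\rm nat}_{t-j}$. Lemma 4 gives $\|U_0-u_t^\pi\|_1\le2T^{-2}$. It suffices to represent $U_0$ exactly. We have
$$X_W=(1-\mathbf 1^\top z_{t-W})e_1,\qquad X_j=\xi_j\big[(1-\alpha)AX_{j+1}+\alpha BU_{j+1}\big]\quad(j<W).$$

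**Time-invariant mode.** By Lemma 3,
$$U_j=b_{W-j}+\sum_{i=0}^{W-j}p_iK_i(z_{t-j-i}+CX_{j+i}).$$
With $q$ as in (5), choose stochastic matrices $S_a$, for $a<W$, such that
$$q_aS_a=(1-\alpha)\mathbb 1[a=1]A+\alpha p_{a-1}BK_{a-1}C.$$
Substitution gives
$$X_j=\xi_j\Big[\sum_{a=1}^{W-1-j}q_aS_aX_{j+a}+F_jZ_t\Big],\qquad U_0=\sum_{j=0}^{W-1}p_jK_jCX_j+F_\emptyset Z_t.\tag{7}$$
The matrices $F_j$ and $F_\emptyset$ collect the terms in $b$, $z$ and $X_W$. They do not depend on $t$ or the disturbances, and their columns have $\ell_1$ norm at most $2$.

Unrolling (7) gives $U_0=\sum_\omega q(\omega)\xi^\omega N_\omega Z_t$, where $N_\emptyset=F_\emptyset$ and
$$N_{\{j_0<\dots<j_r\}}=p_{j_0}K_{j_0}C\,S_{j_1-j_0}\cdots S_{j_r-j_{r-1}}F_{j_r}.$$
Take $M=(\sqrt{q(\omega)}N_\omega)_\omega$. The vector $Z_t$ has at most $2Wd_y$ coordinates, so
$$\|M\|_F^2\le W^2\cdot4\cdot2Wd_y\le(\rho/2)^2.$$

**Synchronized mode.** The internal state is the mean of a state that is reset to $s_1$ with probability $\gamma$ in each step. Averaging Lemma 3 over the time of the last reset gives, with $b_{-1}=0$,
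$$U_j=\sum_{i=0}^{W-j}\xi_j\cdots\xi_{j+i-1}\big[p_iK_i(z_{t-j-i}+CX_{j+i})+b_i-b_{i-1}\big].$$

Put $\Lambda_j=\xi_0\cdots\xi_{j-1}$, with $\Lambda_0=1$. Multiply the equations for $X_j$ and $U_j$ by $\Lambda_j$. Then $(\Lambda_jX_j)_j$ and $U_0$ satisfy (7) with two changes. Each $\xi_j$ is replaced by $1$. Each forcing term is replaced by one of the form
$$\sum_{l=0}^W\Lambda_lF^{(l)}\binom1{z_{t-l}},$$
where the fixed matrices $F^{(l)}$ have columns of $\ell_1$ norm at most $3$.

Unroll as before, and use $\sum_{\omega\ne\emptyset}p_{j_0}q(\omega)\le W$. This gives $U_0=\sum_{l=0}^W\Lambda_lN_l\binom1{z_{t-l}}$, where the columns of $N_l$ have $\ell_1$ norm at most $3(W+1)$.

Now $\Lambda_l=\xi^\omega$ for $\omega=\{0,\dots,l-1\}$, and this path has weight $1$ under the point mass at $1$. So $U_0$ is linear in the features of that law, with
$$\|M\|_F^2\le9(W+1)^3(d_y+1)\le64W^3d_y=(\rho/2)^2.\qquad∎$$

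### C.2 Sparsification: Proof of Lemma 11

We use lists with entries in $\{1,\dots,W\}$. Repeated values count as different entries. For a list $S$, put $E_S(z)=\sum_{a\in S}|1-z^a|^2$.

**Lemma 13 (Halving).** For $\delta\in(0,1)$, every list $S$ can be partitioned into $S_0,S_+,S_-$ such that $|S_+|=|S_-|$, $|S_0|=O(\delta^{-2}\log^7W)$, and
$$\Big|\sum_{a\in S_+}z^a-\sum_{a\in S_-}z^a\Big|\le\delta E_S(z)\qquad\text{for all }z\in\mathcal Z.$$

*Proof.* **Step 1: short relations.** A *relation* is a pair $(I,I')$ of disjoint nonempty sublists with equal sizes and equal sums. Choose an integer $\ell=O(\log W)$ with $2^\ell>(\ell+1)(\ell W+1)$. Among any $\ell$ entries, two different subsets have the same size and the same sum. Removing their intersection gives a relation.

For complex numbers $\vartheta_j$ in the unit disc, telescoping gives
$$\Big|1-\prod_j\vartheta_j\Big|\le\sum_j|1-\vartheta_j|,\qquad\Big|\prod_j\vartheta_j-1-\sum_j(\vartheta_j-1)\Big|\le\Big(\sum_j|1-\vartheta_j|\Big)^2.$$
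Consider a relation with at most $\ell$ entries. It satisfies $\prod_Iz^a=\prod_{I'}z^a$, so the second inequality and Cauchy–Schwarz yield
$$\Big|\sum_Iz^a-\sum_{I'}z^a\Big|\le\ell\sum_{I\cup I'}|1-z^a|^2.\tag{8}$$
For $a\in I$, we also have $1-z^a=(1-\prod_{I'}z^b)-z^a(1-\prod_{I\setminus a}z^b)$. The first inequality and Cauchy–Schwarz then yield
$$|1-z^a|^2\le\ell\sum_{b\in(I\cup I')\setminus a}|1-z^b|^2.\tag{9}$$

**Step 2: few heavy entries.** Set $\eta=\delta^2/(4\ell^3\ln(16W))$. Call an entry $a$ *heavy* if $|1-z_a^a|^2>\eta E_S(z_a)$ for some point $z_a\in\mathcal Z$.

Suppose there are $N\ge\ell$ heavy entries, and choose $\ell$ of them uniformly at random. Over the ordered pairs of distinct chosen entries, consider
$$\sum_{a\ne b}\frac{|1-z_a^b|^2}{|1-z_a^a|^2}.$$
The chosen entries contain a relation, so this sum is always at least $1/\ell$ by (9). Its expectation is at most
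$$\frac{\ell(\ell-1)}{N(N-1)}\cdot\frac N\eta\le\frac{\ell^2}{N\eta}.$$
Hence there are at most $\ell^3/\eta$ heavy entries.

**Step 3: random signs.** From the entries that are not heavy, repeatedly remove relations with at most $\ell$ entries, until fewer than $\ell$ entries remain. Let $S_0$ consist of these leftovers and the heavy entries. It has the required size.

Let $D_j(z)$ be the difference in (8) for the $j$-th relation. Then $|D_j|\le\ell^2\eta E_S$ and $\sum_j|D_j|\le\ell E_S$, so $\sum_j|D_j|^2\le\ell^3\eta E_S^2$.

Take independent uniform signs $\epsilon_j$. Hoeffding's inequality, applied to real and imaginary parts, gives
$$\Pr\Big[\Big|\sum_j\epsilon_jD_j(z)\Big|>\delta E_S(z)\Big]\le4e^{-\delta^2/(4\ell^3\eta)}=\frac1{4W}.$$
Since $|\mathcal Z|=2W$, some choice of signs works for every $z$. These signs assign the two sides of each relation to $S_+$ and $S_-$. ∎

*Proof of Lemma 11.* We construct a random law with mean $q$, every outcome of which has the stated properties.

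The polytope $\{x:\lfloor2^Jq\rfloor\le x\le\lceil2^Jq\rceil,\ \mathbf 1^\top x=2^J\}$ has integer vertices. So $q$ is the mean of a random law $q^0$ whose masses are multiples of $2^{-J}$, and which satisfies
$$|\hat q^0-\hat q|\le W2^{-J}\le\mathcal E_q/4.$$
View $q^0$ as an *active* list of $2^J$ entries, each of mass $2^{-J}$.

For $i=0,\dots,J-1$, apply Lemma 13 with $\delta=1/(12J)$ to the active list $S$, whose entries have mass $2^{i-J}$. Freeze $S_0$. By a fair coin, keep one of $S_+,S_-$ active with doubled masses, and discard the other. The resulting law $q^{i+1}$ has conditional mean $q^i$.

Since $|1-z^a|^2\le2(1-\mathrm{Re}\,z^a)$, we have
$$|\hat q^{i+1}-\hat q^i|\le\delta2^{i-J}E_S\le2\delta\mathcal E_{q^i}\le3\delta\mathcal E_q$$
whenever $q^i$ is close to $q$. By induction, $|\hat q^i-\hat q|\le(\frac14+\frac i{4J})\mathcal E_q$ for all $i\le J$. So $q^J$ is close to $q$.

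At most one entry remains active at the end. Hence $q^J$ has $O(J\delta^{-2}\log^7W)=O(\log^{10}W)$ atoms. ∎

### C.3 The Norming Set: Proof of Lemma 12

**Lemma 14 (Low-degree approximation).** Fix a law $q$, a vector $\xi\in[0,1]^W$ and an integer $k\ge1$. There is a polynomial in $q'$ of degree at most $k$ that equals $\Gamma_q(\xi)$ at $q'=q$, and is within $6W^22^{-k}$ of $\Gamma_{q'}(\xi)$ whenever $q'$ is close to $q$.

*Proof.* Let $r=e^{-1/W}$. Let $\tilde P_q$ be the conjugate of $P_q$ by $\mathrm{diag}(r^j)$, so its entries are $q_{j-j'}r^{j-j'}$. Put
$$R=(I-\Xi\tilde P_q)^{-1}\Xi,\qquad N=\tilde P_{q'}-\tilde P_q,\qquad f_\pm=(r^{\pm j})_{0\le j<W}.$$
By (3) and the resolvent identity,
$$\Gamma_{q'}(\xi)=1+\sum_{i\ge0}f_-^\top(RN)^iRf_+ .\tag{10}$$
The sum is finite, because $RN$ is strictly lower triangular. Our polynomial keeps the terms with $i\le k$.

For $v\in\mathbb R^W$, let $V(\theta)=\sum_jv_je^{\mathrm ij\theta}$. Averaging over the $2W$ angles $\theta=\pi j/W$, orthogonality gives
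$$v'^\top\tilde P_qv=\operatorname{avg}_\theta\ \hat q(re^{\mathrm i\theta})V(\theta)\overline{V'(\theta)}.$$
Consequently,
$$\|v\|_q^2:=v^\top(I-\tilde P_q)v=\operatorname{avg}_\theta\ \mathcal E_q(re^{\mathrm i\theta})|V(\theta)|^2\ge\frac{\|v\|_2^2}{2W}.$$
By closeness and Cauchy–Schwarz, also $|v'^\top Nv|\le\frac12\|v'\|_q\|v\|_q$.

Next let $v=Rf$. Then $v=\Xi(\tilde P_qv+f)$. Since $\Xi^2\preceq\Xi$, we get $v^\top v\le v^\top(\tilde P_qv+f)$, which says
$$\|Rf\|_q^2\le(Rf)^\top f.$$
Applied to $f=Nv$, this gives $\|RNv\|_q\le\frac12\|v\|_q$ for every $v$. Applied to $f=f_+$, which has $\|f_+\|_2\le\sqrt W$, it gives $\|Rf_+\|_q\le\sqrt2\,W$.

Finally, $\|f_-\|_2\le e\sqrt W$. So the $i$-th term of (10) has absolute value at most $2eW^22^{-i}$. Summing over $i>k$ proves the lemma. ∎

*Proof of Lemma 12.* The argument is a form of Richardson extrapolation. Let $k=\lceil\log_2(12W^2T)\rceil$ and $m_0=4k^2$.

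There are $\exp(O(\log^{11}W))$ laws with the sparsity and granularity in Lemma 11, and they can be enumerated directly. Let $\mathcal Q$ consist of all averages of at most $m_0^2$ of them, with repetition allowed. It can be listed in time $\exp(O(k^4\log^{11}W))$, as required.

Fix $q$ and $\Psi$. By Lemma 14, there is a polynomial $\Psi_k$ of degree at most $k$ such that $\Psi_k(q)=\Psi(q)$ and, on the laws close to $q$,
$$|\Psi_k-\Psi|\le\frac1{2T}\sum_i|\mu_i|.$$
Let $\bar q_m$ be the average of $m$ independent samples from the convex combination in Lemma 11. For $m\le m_0^2$, it is close to $q$ and lies in $\mathcal Q$. Thus
$$|\mathbb E\Psi_k(\bar q_m)|\le K:=\max_{\mathcal Q}|\Psi|+\frac1{2T}\sum_i|\mu_i|.$$

We claim that $\mathbb E\Psi_k(\bar q_m)=P(1/m)$ for a polynomial $P$ of degree at most $k$ with $P(0)=\Psi(q)$. Expand $\Psi_k$ around $q$. Write its degree-$i$ part, for $i\ge1$, as a multilinear form in the centered samples, and group the terms by which sample indices coincide. A pattern with $b$ distinct indices contributes a constant times
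$$m^{-i}\,m(m-1)\cdots(m-b+1).$$
When $b=i$ the constant is zero, because the centered samples are independent with mean zero. When $b<i$, the displayed factor is a polynomial in $1/m$ of degree at most $i$ that vanishes at $0$. This proves the claim.

Let $\|P\|$ be the maximum of $|P|$ on $[0,1/m_0]$. Markov's inequality for polynomials gives $|P'|\le2k^2m_0\|P\|$ on this interval. Each point of the interval is within $m_0^{-2}$ of some $1/m$ with $m_0\le m\le m_0^2$. Hence
$$\|P\|\le K+\frac{2k^2}{m_0}\|P\|=K+\tfrac12\|P\|.$$
So $|\Psi(q)|=|P(0)|\le2K$, which is (6). ∎

### C.4 Wrapping up the Proof of Theorem 9

We may assume $T>W$, since the regret is always at most $4LT$. Fix a comparator $\pi$, take $q$ and $M$ from Lemma 10, and suppose that $\mathcal Q$ norms $q$.

**Step 1: linearization.** Apply convexity of $c_t$, and expand $y_t-y_t^\pi$ by (1). By Lemma 4, each term with lag $i>W$ contributes at most $2LT^{-2}$, and there are at most $T^2$ such terms. So the regret against $\pi$ is at most
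$$\sum_{t=1}^T\langle g_t,u_t-u_t^\pi\rangle+2L.$$
Since $\sum_i\alpha(1-\alpha)^{i-1}\le1$, we have $\|g_t\|_\infty\le2L$. The first $W$ rounds therefore contribute at most $4LW$.

**Step 2: removing the constraint.** For $t>W$, the projection satisfies $\langle\tilde u_t-u_t,u_t-u_t^\pi\rangle\ge0$. Also $\|g_t\|_2\le2L\sqrt{d_x}$. Hence
$$\langle g_t,u_t-u_t^\pi\rangle\le\langle g_t,\tilde u_t-u_t^\pi\rangle+2L\sqrt{d_x}\,\|\tilde u_t-u_t\|_2\le\langle\tilde g_t,\tilde u_t-u_t^\pi\rangle.$$
Replacing $u_t^\pi$ by $M\psi_q(t)$ on the right costs $O(L\sqrt{d_x})$ in total.

**Step 3: one residue class.** A residue class has at most $n=\lceil T/(W+1)\rceil$ rounds. In this step, sums range over those rounds. The feedback from each is available before the next. By (4),
$$\|\tilde g_t\|_2\,\|\psi_{q'}(t)\|_2\le\bar G:=4L\sqrt{2d_xW^3}$$
for every law $q'$. Define
$$\Psi(q')=\Big\|\sum_t\tilde g_t\psi_{q'}(t)^\top\Big\|_F^2=\sum_{t,t'}\langle\tilde g_t,\tilde g_{t'}\rangle\langle Z_t,Z_{t'}\rangle\,\Gamma_{q'}(\xi(t)\circ\xi(t')).$$

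We use two standard bounds, which hold for every loss sequence (Hazan, 2016).

- Gradient descent on the ball of radius $\rho$, with gradients bounded by $\bar G$ and step $\rho/(\bar G\sqrt n)$, has regret $O(\rho\bar G\sqrt n)$.
- Exponential weights, with losses bounded by $\rho\bar G$ and rate $\sqrt{\log(2|\mathcal Q|)/n}/(\rho\bar G)$, has regret $O(\rho\bar G\sqrt{n\log(2|\mathcal Q|)})$.

For the law $q'$, the best matrix in the ball has total loss $-\rho\sqrt{\Psi(q')}$. Therefore
$$\sum_t\langle\tilde g_t,\tilde u_t\rangle\le-\rho\max_{\mathcal Q}\sqrt\Psi+O\Big(\rho\bar G\sqrt{n\log(2|\mathcal Q|)}\Big).$$
The coefficients of $\Psi$ have absolute sum at most $n^2\bar G^2$, and $n\le T$. So (6) gives
$$-\sum_t\langle\tilde g_t,M\psi_q(t)\rangle\le\frac\rho2\sqrt{\Psi(q)}\le\rho\max_{\mathcal Q}\sqrt\Psi+\rho\bar G\sqrt n.$$
Add the two inequalities and sum over the $W+1$ residue classes. The regret against $\pi$ is
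$$O\Big(LW^{7/2}\sqrt{d_xd_yT\log(2|\mathcal Q|)}\Big).\tag{11}$$

**Step 4: running time.** Each $M_q$ is stored as a linear combination of the matrices $\tilde g_t\psi_q(t)^\top$. Its predictions and its norm are computed by (4), and projection onto the ball is a rescaling. The total time is $|\mathcal Q|\cdot\mathrm{poly}(d_x,d_y,W,T)$.

**Step 5: choosing $\mathcal Q$.** Part 2 of the theorem follows from (11) and Lemma 12.

For part 1, let $\mathcal Q$ contain the point mass at $1$, which handles $\Pi_\tau^{\rm sync}$. Add the laws (5) for the geometric sequences $p$ of Lemma 3, with $(\beta,\theta)$ on a grid of mesh $\delta=1/(4W^5T)$.

For $a<W$, the mass $q_a$ is $W$-Lipschitz in each of $\beta$ and $\theta$. So the law $q$ of any $\pi\in\Pi_\tau^{\rm ti,\triangle}$ is within $\ell_1$ distance $4W^2\delta$ of some $q'\in\mathcal Q$. Write $R_q=(I-\Xi P_q)^{-1}\Xi$, whose entries lie in $[0,1]$. The resolvent identity gives
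$$|\Gamma_q(\xi)-\Gamma_{q'}(\xi)|=\big|\mathbf 1^\top R_q(P_q-P_{q'})R_{q'}\mathbf 1\big|\le W^3\|q-q'\|_1\le\frac1T.$$
Thus $\mathcal Q$ norms $q$. Since $|\mathcal Q|=\mathrm{poly}(W,T)$, part 1 follows from (11). ∎
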